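# Approximating the Lot-Sizing Problem in Co-Production Systems Takes Time Doubly Exponential in the Number of Products, Unless ETH Fails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well uncapacitated lot sizing with co-production can be approximated when there are few products. We use a single system with $n$ products, in which any set of at most three products can be co-produced in equal amounts. Demands are 0 or 1, costs vary over time, and holding costs may be exponentially large. Suppose an algorithm estimates the optimal cost within a factor $\rho\ge2$ in time $O(L^C)$, where $L$ is the input length. Under the Exponential Time Hypothesis (ETH), we show that $C=\Omega(2^{n/(72\log\rho)}/\log\rho)$. Hence every constant factor requires time $L^{2^{\Omega(n)}}$, and polynomial-time algorithms lose a factor $2^{\Omega(n/\log n)}$. With $T$ periods and at most $\log^2T$ products, every constant factor is NP-hard. Without any complexity assumption, cost-independent formulations with a constant integrality gap need size $2^{2^{\Omega(n)}}$ for some horizons $T\le 2^{O(n\log n)}$.

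**Keywords:** Co-production; Lot-Sizing; Hardness of Approximation; Extended Formulations.

## 1 Introduction

In a co-production system, one production run yields several products in fixed proportions. A mould or a die may offer several such combinations, called co-production units (CUs). The planner decides which CUs to set up in each period and how much to produce. Meeting the demand of one product then creates inventory of others, which restricts later decisions.

Pamuk et al. (2022) introduce the dynamic lot-sizing problem for deliberated and controlled co-production (DCCP). They prove strong NP-hardness and give four formulations with equal linear programming bounds. They also develop valid inequalities, dynamic programming bounds and a heuristic. As future work, they propose tighter formulations and heuristics based on dynamic programming. We ask what guarantees such improvements can have.

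Their hardness proof encodes set cover in one period, with one product per element. It yields a logarithmic hardness factor through Dinur and Steurer (2014), but its instances with $n$ products can be solved in time $2^nL^{O(1)}$. The problem is also polynomial with one CU (Ağralı, 2012) or one product (Wagner and Whitin, 1958; Pamuk et al., 2022). Since the inventory state has only $n$ coordinates, one might expect dynamic programming to give a good approximation in time $L^{O(n)}$. We show that, under ETH, no algorithm does.

The closest earlier hardness results concern general linear systems. Arora et al. (1997) and Amaldi and Kann (1998) obtain almost polynomial hardness factors for minimizing the number of violated equations or nonzero variables. Their systems have unrestricted structure, so a direct translation needs one product per equation. For narrow systems, Ahmed et al. (2016) classify concave-cost flows on grids, and Ganian and Ordyniak (2018) prove hardness of integer programs of treewidth two. These two studies concern exact optimization.

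Our contributions are as follows. All lower bounds use unit production ratios, at most three products per CU, demands in $\{0,1\}$, and time-varying costs encoded in binary.

i) Under ETH, every constant factor requires a running-time exponent that is exponential in $n$. An exponent polynomial in $n$ forces a factor $2^{\Omega(n/\log n)}$ (Proposition 5).

ii) Every constant factor is NP-hard with $n\le\log^2T$. With $n\le\log T$, the factor $2^{(\log T)^{1-\varepsilon}}$ cannot be reached in polynomial time unless NP has quasi-polynomial algorithms (Proposition 6).

iii) Unconditionally, cost-independent formulations with a constant gap have worst-case size doubly exponential in $n$, already for $T\le2^{O(n\log n)}$ (Proposition 7).

Large costs are needed for the first result (Proposition 8). We do not decide whether each fixed $n$ admits a polynomial-time approximation scheme.

Section 2 gives the model, Section 3 the reduction, and Section 4 the lower bounds. Section 5 concludes.

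## 2 Problem Description and Mathematical Model

Let $J$ be the set of products and $I$ the set of CUs. One unit of CU $i$ yields $\alpha_i^j>0$ units of each product $j\in J(i)$, and $\alpha_i^j=0$ for other products. The demand for product $j$ in period $t$ is $d_t^j$, and $d_{tT}^j$ is its total demand in periods $t,\dots,T$. Setup, variable and holding costs $f_t^i,c_t^i,h_t^j$ are nonnegative. With $s_0^j=0$, the model of Pamuk et al. (2022) is

$$\text{Minimize}\quad\sum_{t=1}^T\Big(\sum_{i\in I}(f_t^iy_t^i+c_t^ix_t^i)+\sum_{j\in J}h_t^js_t^j\Big)\tag{1}$$

subject to, for all $t,i,j$,

$$s_{t-1}^j+\sum_{i\in I}\alpha_i^jx_t^i-s_t^j=d_t^j,\tag{2}$$

$$x_t^i\le\max_{j\in J(i)}\{d_{tT}^j/\alpha_i^j\}\,y_t^i,\tag{3}$$

$$x_t^i\ge0,\qquad s_t^j\ge0,\qquad y_t^i\in\{0,1\}.\tag{4}$$

We call a feasible solution a *plan* and write OPT for the optimal cost. Logarithms have base 2.

**THE SYSTEM $\Pi_n$.** There are $n$ products and one CU for every nonempty set of at most three products. A unit of a CU yields one unit of each product in its set.

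A *$\rho$-estimate* is a number in $[\mathrm{OPT}/\rho,\mathrm{OPT}]$. A heuristic with guarantee $\rho$ provides one after its cost is divided by $\rho$. So does any lower bound with gap at most $\rho$. Hardness of estimation therefore limits both kinds of method.

**ETH** (Impagliazzo and Paturi, 2001). There is a constant $\eta>0$ such that 3-SAT with $N$ variables cannot be solved in time $O(2^{\eta N})$.

All algorithms below are deterministic.

## 3 The Reduction and Its Properties

We first show that inventories can act as the registers of a simple program. We then write linear constraints that express 3-SAT, provided that one number is the square of another. The main step enforces this square with few registers, so that any error increases the number of paid setups by at least one half. Nesting the construction multiplies the gap.

### 3.1 Register Programs

A *program* is a fixed sequence of instructions on real registers, all initially zero. The instructions are listed in Table 1, where $X\ne Y$. A *fill* adds an arbitrary nonnegative amount to a register. Each fill has a nonnegative *price*, paid if the amount is positive. An *erase* sets a register to zero. A *check* tests a register and leaves it at zero.

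A *run* is a choice of fill amounts for which all checks pass and all registers stay nonnegative. Its cost is the sum of the prices paid. A run is *bounded* if no register ever exceeds 1 and all registers end at zero.

**Table 1.** Periods that implement each instruction. Product $A$ is auxiliary.

| Instruction | Allowed CU | Products with demand 1 | Marked product |
|---|---|---|---|
| fill $X$ | $\{X\}$ | none | none |
| erase $X$ | $\{X\}$ | $X$ | $X$ |
| add $Y$ to $X$, first period | $\{Y,A\}$ | $Y$ | $Y$ |
| add $Y$ to $X$, second period | $\{Y,A,X\}$ | $A$ | $A$ |
| subtract $Y$ from $X$, first period | $\{Y,A,X\}$ | $Y,X$ | $Y$ |
| subtract $Y$ from $X$, second period | $\{Y,A\}$ | $A$ | $A$ |
| check $X=0$ | none | none | $X$ |
| check $X=1$ | none | $X$ | $X$ |

**Proposition 1.** *Take a program with fewer than $n$ registers and an integer $K\ge1$. There is an instance on $\Pi_n$, with one or two periods per instruction and demands in $\{0,1\}$, such that:*

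*(a) every bounded run gives a plan of the same cost;*

*(b) if some plan costs less than $K$, then some run costs less than $K$.*

*The demands and the plans in (a) do not depend on the prices.*

*Proof.* Use one product per register, one further product $A$, and the periods of Table 1. Unlisted demands and all variable costs are zero. The setup cost of the allowed CU is the price in a fill period and zero otherwise. Every other setup costs $K$. In each period the marked product has holding cost $H=KT^T$, and the other products have holding cost zero.

Suppose that only allowed CUs are used and that all marked inventories are zero. Then $A$ is empty between instructions. In an addition or subtraction, let $b$ be the initial inventory of $Y$. The first period must produce $1-b$, which leaves $1-b$ units of $A$. The second period must then produce $b$, which restores $Y$. The inventory of $X$ changes by $b$ in an addition and by $(1-b)-1=-b$ in a subtraction. The other rows implement their instructions directly. Thus the inventories describe a run.

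Conversely, a bounded run makes all these production amounts nonnegative. Set $y_t^i=1$ exactly when $x_t^i>0$. Constraint (3) holds because all final inventories are zero. This proves (a).

A plan of cost less than $K$ uses only allowed CUs, and its total marked inventory is less than $T^{-T}$. Keep its setups, and minimize the total marked inventory subject to nonnegative production and inventories. Written in the production variables, this linear program has at most $T$ variables, a 0/1 matrix and integer right-hand sides. Its optimum is attained at a vertex. By Cramer's rule, the optimal value is a multiple of $1/\Delta$ for a positive integer $\Delta\le T!\le T^T$. The value is therefore zero. The optimal solution describes a run that pays only prices paid by the original plan. □

We use the following abbreviations.

- To *guess* $X$, erase it and fill it at price zero.
- To add or subtract $cY$ for a positive integer $c$, double a copy of $Y$ repeatedly and use the copies that match the binary digits of $c$. This takes two scratch registers and $O(1+\log c)$ instructions. No scratch value exceeds $cY$.
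- To *set* $X$ to a nonnegative integer combination of other registers, erase $X$ and add the terms.
- To *require* that two such combinations are equal, add the left side to a third scratch register, subtract the right side, and check for zero. To require "$\ge$", replace the check by an erase.

Scratch registers are erased after use. The routines below are expanded into straight-line programs, and they never change their arguments. They do not use "check $X=1$", so their executions can be scaled by any positive factor. Zero arguments always admit an execution of cost zero.

### 3.2 Testing the Clauses

For an assignment $z\in\{0,1\}^N$, define $e_0=0$ and

$$e_i=\begin{cases}e_{i-1}&\text{if }z_i=0,\\4^i-e_{i-1}&\text{if }z_i=1.\end{cases}\tag{5}$$

By induction, $0\le e_i\le4^i$. Moreover, $e_i\le4^{i-1}$ if $z_i=0$, and $e_i\ge3\cdot4^{i-1}$ if $z_i=1$. Hence the integer $e(z)=e_N$ determines $z$.

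The next routine uses reflections, as in the compact descriptions of polygons by Ben-Tal and Nemirovski (2001) and of points on a parabola by Bogomolov et al. (2015). That one nonconvex square can encode an NP-hard problem goes back to Pardalos and Vavasis (1991).

**Clauses$(\lambda,u,v)$.** For each of the $(2N)^3$ possible clauses $\Gamma$, viewed as ordered triples of literals:

1. Erase $\sigma,\tau,\kappa$.
2. For $i=1,\dots,N$:
   - Guess $\mu,\nu$ and require $\mu+\nu+2\sigma=4^i\lambda$.
   - Add $\mu$ to $\sigma$, and add $4^i\mu$ to $\tau$.
   - Add $4^{N-i}\mu$ to $\kappa$ for each occurrence of $z_i$ in $\Gamma$, and add $4^{N-i}\nu$ for each occurrence of $\neg z_i$.
3. Require $\sigma=u$ and $\tau=v$.
4. Fill $\kappa$. We call this fill the *waiver* of $\Gamma$.
5. Require $2\kappa\ge4^N\lambda$.

**Proposition 2.** *Let $\lambda>0$.*

*(a) If $(u,v)=\lambda(e(z),e(z)^2)$, then some execution uses exactly the waivers of the clauses violated by $z$.*

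*(b) In any execution with $\lambda v=u^2$, there is an assignment $z$ such that the waivers of all clauses violated by $z$ are used.*

*Proof.* Scale to $\lambda=1$. Iteration $i$ increases $\tau-\sigma^2$ by

$$4^i\mu-2\sigma\mu-\mu^2=\mu\nu\ge0,\tag{6}$$

where $\sigma$ is the value before the iteration.

For (a), take $\mu=0$ if $z_i=0$ and $\nu=0$ if $z_i=1$. Then $\sigma$ follows (5), and $\tau=\sigma^2$ by (6). Since $\mu+\nu=4^i-2e_{i-1}\ge4^i/2$, a true literal contributes at least $4^N/2$ to $\kappa$. A false literal contributes zero. A waiver is thus needed exactly for the violated clauses, and the amount $4^N/2$ suffices.

For (b), Step 3 and (6) force $\mu\nu=0$ in every iteration. The pass for each clause therefore has the form just described, for some $z$ with $e(z)=u$. Since $e$ is injective, all passes use the same $z$. □

### 3.3 Testing a Square

To test a square, we write the number as the value of a polynomial and test the squares of many smaller values of that polynomial. This combines the multiplication method of Toom (1963) with the soundness argument of the sum-check protocol (Lund et al., 1992). Bünz et al. (2020) also use integer encodings of polynomials in a recursive proof system. Here all the smaller tests are placed one after another in time. The horizon grows with the size of the recursion tree, while the number of products grows only with its depth and the polynomial degree.

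Fix integers $m\ge2$ and $k\ge1$. Put

$$r=4mk,\qquad R=r^k,\qquad G=3R/2,\qquad g=2^{\lceil2N/m^k\rceil},$$

$$B_i=r^{2m}g^{m^i}\quad(0\le i\le k),\qquad M_i=r^mg^{m^{i-1}}\quad(1\le i\le k).$$

These integers satisfy

$$B_k>4^N,\qquad B_i\le M_i^m,\qquad B_{i-1}=r^mM_i.\tag{7}$$

The routine calls a subroutine Sub with one argument, which we specify in Section 3.4. A call of Sub is *active* if its argument is positive.

**Square$_i(\lambda,u,v)$, for $1\le i\le k$.**

1. Guess the coefficients of polynomials $p$ and $q$ of degrees at most $m-1$ and $2m-2$.
2. Require $p(M_i)=u$ and $q(M_i)=v$.
3. For $\xi=1,\dots,r$, set $u'=p(\xi)$ and $v'=q(\xi)$, and call Square$_{i-1}(\lambda,u',v')$.

**Square$_0(\lambda,u,v)$.**

1. Erase $w_0,w_1,w_2$.
2. For $b=0,\dots,B_0-1$, guess $\lambda'$, add $\lambda',b\lambda',b^2\lambda'$ to $w_0,w_1,w_2$ respectively, and call Sub$(\lambda')$.
3. Require $w_0=\lambda$, $w_1=u$ and $w_2=v$.

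The evaluation points are constants, so all these requirements are linear in the registers.

**Proposition 3.** *Let $\lambda>0$, and consider the requirements of Square$_k(\lambda,u,v)$ outside the calls of Sub.*

*(a) If $(u,v)=\lambda(b,b^2)$ for an integer $0\le b<B_k$, then they can be met with exactly $R$ active calls, each with argument $\lambda$.*

*(b) If $\lambda v\ne u^2$, then every way of meeting them has at least $G$ active calls.*

*Proof.* Scale to $\lambda=1$.

For (a), we show by induction that $r^i$ active calls suffice in Square$_i$ when $b<B_i$. For $i=0$, take $\lambda'=1$ in iteration $b$ and zero elsewhere. For $i\ge1$, let the coefficients of $p$ be the base-$M_i$ digits of $b$, and let $q=p^2$. By (7), there are at most $m$ digits. Each $p(\xi)$ is a nonnegative integer smaller than $r^mM_i=B_{i-1}$, so the induction hypothesis applies to all $r$ calls.

For (b), call an invocation of Square *false* if its arguments satisfy $v\ne u^2$. In a false invocation of Square$_i$ with $i\ge1$, the polynomial $q-p^2$ is nonzero at $M_i$. It therefore has at most $2m-2$ roots, and at least $r-2m+2$ of the invocations in Step 3 are false. Among the $R$ invocations of Square$_0$, the number of false ones is thus at least

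$$(r-2m+2)^k\ge R\Big(1-\frac{k(2m-2)}{r}\Big)\ge\frac R2 .$$

Every invocation of Square$_0$ has an active call, because its values $\lambda'$ sum to 1. If it has exactly one, in iteration $b$, then $(u,v)=(b,b^2)$. Hence a false invocation has at least two. The total is at least $R+R/2=G$. □

### 3.4 Nesting the Tests

We amplify the gap by substituting the construction into itself, a device also used by Arora et al. (1997).

**Block$_0(\lambda)$.** Fill the empty register $X$ at price 1, require $X=\lambda$, and erase $X$.

**Block$_\ell(\lambda)$, for $\ell\ge1$.** Guess $u,v$. Call Clauses$(\lambda,u,v)$, with price $\pi_{\ell,\Gamma}\ge0$ for the waiver of $\Gamma$. Then call Square$_k(\lambda,u,v)$ with Sub equal to Block$_{\ell-1}$.

**Main program.** Guess $\lambda$, add $B_k^2\lambda$ to $X$, and check $X=1$. Call Block$_a(\lambda)$, and erase all registers.

Apply Proposition 1 to this program with $K=G^a$. Let $\pi_\ell(z)$ be the sum of $\pi_{\ell,\Gamma}$ over the clauses violated by $z$.

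**Proposition 4.** *Let $a,k\ge1$, $m\ge2$, $m^k\le N^2$ and $n\ge12amk$. The construction gives an instance on $\Pi_n$ with*

$$\max\{N,R^a\}\le T\le(r^{k+2m}g)^aN^{O(1)}.\tag{8}$$

*(a) For every assignment $z$ there is a plan $P_z$ of cost*

$$R^a+\sum_{\ell=1}^aR^{a-\ell}\pi_\ell(z).\tag{9}$$

*Neither the demands nor $P_z$ depend on the waiver prices.*

*(b) If $\pi_\ell(z)\ge G^\ell$ for all $z$ and all $1\le\ell\le a$, then $\mathrm{OPT}\ge G^a$.*

*Proof.* We first count products. Each of the $a$ levels needs two registers for $u,v$, another $3m+1$ for each Square$_i$ with $i\ge1$, and four for Square$_0$. Successive calls at the same level reuse these registers. All levels share the five registers of Clauses, the three scratch registers and $X$, since none holds a needed value during a recursive call. Adding the initial $\lambda$ and product $A$ gives

$$a(3mk+k+6)+11\le12amk.$$

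There are $(RB_0)^a=(r^{k+2m}g)^a$ calls of Block$_0$, and the whole call tree has at most a constant times as many nodes. Since $m^k\le N^2$, every coefficient has $N^{O(1)}$ bits. Each node therefore contributes $N^{O(1)}$ instructions, plus $N^{O(1)}$ per child. This gives the upper bound in (8). The lower bound follows from the number of calls and the length of Clauses.

For (a), choose $(u,v)=\lambda(e(z),e(z)^2)$ in every active block of positive level. Follow Propositions 2(a) and 3(a), and use zero fills in inactive blocks. An active Block$_0$ costs 1. An active Block$_\ell$ costs $\pi_\ell(z)$ plus the cost of $R$ active blocks of level $\ell-1$, which gives (9). Every register value and each side of every requirement is at most $B_k^2\lambda=1$. The run is therefore bounded, and Proposition 1(a) applies.

For (b), we show by induction that every execution of Block$_\ell$ with $\lambda>0$ costs at least $G^\ell$. This is clear for $\ell=0$. Let $\ell\ge1$. If $\lambda v=u^2$, then the waivers cost at least $\pi_\ell(z)\ge G^\ell$ for some $z$, by Proposition 2(b). Otherwise, Proposition 3(b) gives at least $G$ active calls of Block$_{\ell-1}$, each costing at least $G^{\ell-1}$.

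The main program forces $\lambda>0$, so every run costs at least $G^a=K$. Proposition 1(b) completes the proof. □

## 4 Limits on Algorithmic Improvements

### 4.1 Heuristics and Lower Bound Calculations

Given a 3-SAT formula $\varphi$, set $\pi_{\ell,\Gamma}=K$ for the clauses of $\varphi$ and zero for all other clauses. Proposition 4 gives

$$\mathrm{OPT}\le R^a\ \text{ if }\varphi\text{ is satisfiable},\qquad\mathrm{OPT}\ge(3/2)^aR^a\ \text{ otherwise}.\tag{10}$$

A $\rho$-estimate with $\rho<(3/2)^a$ therefore decides $\varphi$. The setup costs lie in $\{0,1,K\}$ with $K\le T^2$, and the holding costs lie in $\{0,KT^T\}$. Hence the instance can be written down in time $(nT)^{O(1)}$.

**Proposition 5.** *Assume ETH. There is a constant $\gamma>0$ such that the following holds for every $n$, every $\rho\ge2$ and every $C\ge1$. If a $\rho$-estimate can be computed in time $O(L^C)$ for all instances on $\Pi_n$ with demands in $\{0,1\}$, then*

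$$C\ge\gamma\,\frac{2^{\,n/(72\log\rho)}}{\log\rho}.\tag{11}$$

*The algorithm and the constant in its running time may depend on $n$ and $\rho$.*

*Proof.* Let $a=\lfloor\log_{3/2}\rho\rfloor+1$, so that $(3/2)^a>\rho$ and $a\le3\log\rho$. Take $m=2$ and $k=\lfloor n/(24a)\rfloor$. If $k=0$, then $n<72\log\rho$, and (11) holds for any $\gamma\le1/2$.

Otherwise, keep $a$ and $k$ fixed and let $N$ grow. By (8),

$$T=O\big(2^{2aN/2^k}N^{O(1)}\big).$$

Constructing the instance and computing the estimate takes time $O(T^{c_0C})$ for an absolute constant $c_0$. By (10), this solves 3-SAT. ETH therefore implies $2ac_0C/2^k\ge\eta$. Since $2^k\ge\frac12\,2^{n/(72\log\rho)}$, inequality (11) follows with $\gamma=\min\{1/2,\eta/(12c_0)\}$. □

For constant $\rho$, inequality (11) gives $C=2^{\Omega(n)}$. For $C=n^{O(1)}$, it gives $\rho=2^{\Omega(n/\log n)}$. The second bound applies to every polynomial-time refinement of the heuristic, the cutting-plane bound or the dynamic programming bounds of Pamuk et al. (2022).

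Weaker assumptions suffice when $n$ grows slowly with the horizon.

**Proposition 6.** *Consider instances on $\Pi_n$ with demands in $\{0,1\}$.*

*(a) For every constant $\rho\ge1$, computing a $\rho$-estimate is NP-hard even if $n\le\log^2T$.*

*(b) Let $0<\varepsilon<1$. Unless NP has quasi-polynomial-time algorithms, no polynomial-time algorithm computes a $2^{(\log T)^{1-\varepsilon}}$-estimate, even if $n\le\log T$.*

*Proof.* In both parts, take $N$ large and $n=12amk$.

For (a), fix $a$ with $(3/2)^a>\rho$. Let $m$ be the least integer with $m^m\ge2N$, and let $k=m$. Then $m=O(\log N/\log\log N)$ and

$$m^m\le3m(m-1)^{m-1}<6mN\le N^2.$$

Also $g=2$ and $r^{k+2m}=(4m^2)^{3m}=N^{O(1)}$. Hence $N\le T\le N^{O(a)}$ and $n=12am^2\le\log^2T$. Now apply (10).

For (b), fix an integer $c\ge1/\varepsilon$. Take $m=2$, $k=\lceil\log(2N)\rceil$ and $a=k^c$. By (8), $\log T=\Theta(k^{c+1}\log k)$. The reduction thus takes quasi-polynomial time, and $n=24k^{c+1}\le\log T$. Since $(c+1)(1-\varepsilon)<c$, the gap $(3/2)^a$ in (10) exceeds $2^{(\log T)^{1-\varepsilon}}$. □

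### 4.2 Alternative Formulations

Fix the system, the horizon and the demands. A *cost-independent formulation* is a polyhedron, possibly with additional variables, whose projection onto $(x,y,s)$ contains every plan. Its *size* is its number of variables plus its number of constraints. It has *gap at most $\rho$* if the minimum of (1) over it is at least $\mathrm{OPT}/\rho$ for all nonnegative costs. This definition covers the linear relaxations of Pamuk et al. (2022), with or without their $(l,S,j)$ inequalities.

We use the following result. It is Theorem 1.2 of Kothari et al. (2017), applied as in their Corollary 1.3 to the lower bounds of Grigoriev (2001) and Schoenebeck (2008).

**LINEAR PROGRAMS FOR MAX-3SAT.** For every $0<\varepsilon<1/16$ there is $\theta>0$ such that the following holds for infinitely many $N$. Let a polytope contain a point $V_z$ for each $z\in\{0,1\}^N$. For each 3-SAT formula $\varphi$ on $N$ variables, let $F_\varphi$ be an affine function such that $F_\varphi(V_z)$ is the fraction of clauses satisfied by $z$. Suppose that $F_\varphi\le1-\varepsilon$ on the polytope whenever no assignment satisfies more than $15/16$ of the clauses. Then the polytope has at least $2^{N^\theta}$ facets.

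**Proposition 7.** *For every constant $\rho\ge1$ there is $c>0$ such that, for infinitely many $n$, the following holds. There are demands in $\{0,1\}$ on $\Pi_n$, with $T\le2^{O(n\log n)}$, for which every cost-independent formulation with gap at most $\rho$ has size at least $2^{2^{cn}}$.*

*Proof.* Fix $a$ with $(3/2)^a\ge2\rho$. Use Proposition 4 with $m=2$, $k=\lceil\log(2N)\rceil$ and $n=24ak$. The bound on $T$ follows from (8).

Take a formulation with gap at most $\rho$, and choose in it a point $V_z$ that projects to each plan $P_z$. Intersect the formulation with a box containing these points. This gives a polytope and at most triples the size.

For a formula $\varphi$, let $\omega_\Gamma$ be the fraction of its clauses that equal $\Gamma$. Set $\pi_{\ell,\Gamma}=16G^\ell\omega_\Gamma$, and let $\mathrm{cost}_\varphi$ be the resulting objective (1). If $z$ violates a fraction $\delta_\varphi(z)$ of the clauses, then (9) gives

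$$\mathrm{cost}_\varphi(V_z)=R^a\big(1+\beta\,\delta_\varphi(z)\big),\qquad\beta=16\sum_{\ell=1}^a(3/2)^\ell.$$

Hence $F_\varphi=1-(\mathrm{cost}_\varphi/R^a-1)/\beta$ takes the required values at the points $V_z$.

Suppose that $\delta_\varphi(z)\ge1/16$ for all $z$. Proposition 4(b) gives $\mathrm{OPT}\ge G^a\ge2\rho R^a$. Thus $\mathrm{cost}_\varphi\ge2R^a$ on the polytope, and so $F_\varphi\le1-1/\beta$. The quoted result, with $\varepsilon=1/\beta$, gives size at least $2^{N^\theta}/3$ for infinitely many $N$. Finally, $N\ge2^{n/(24a)-2}$. □

### 4.3 Bounded Costs

Our holding costs have polynomial encoding length but exponential magnitude. A standard discretization shows that large costs cannot be avoided in Proposition 5.

**Proposition 8.** *Consider an instance on $\Pi_n$ with demands in $\{0,1\}$ and all cost coefficients at most $H$, where $H\ge1$. For $0<\varepsilon\le1$, a plan of cost at most $\mathrm{OPT}+\varepsilon$ can be found with $(2nTH/\varepsilon)^{O(n)}$ arithmetic operations.*

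*Proof.* Let $D=\lceil4|I|T^2H/\varepsilon\rceil$. Round every production amount of an optimal plan up to a multiple of $1/D$. No new setup is needed, and (3) is preserved because its bounds are integers. The cost increases by at most $|I|T(H+3TH)/D\le\varepsilon$.

All production amounts are at most $T$, and all inventories are multiples of $1/D$ not exceeding $|I|T^2$. The best plan on this grid is found by a dynamic program that processes the pairs $(t,i)$ in order, with the inventory vector as its state. Since $|I|\le n^3$, the operation count follows. □

Thus, when costs are polynomially bounded and $\mathrm{OPT}\ge1$, a running-time exponent linear in $n$ suffices for every constant factor greater than 1.

## 5 Conclusion

A small number of products does not make lot sizing with co-production easy to approximate. With time-varying costs, the inventories of $n$ products can carry out a recursive test of depth proportional to $n$, and any error in that test causes many additional setups. Under ETH, a constant guarantee therefore needs a running-time exponent that is exponential in $n$. Cost-independent formulations with a constant gap need doubly exponential size unconditionally.

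Two questions remain open. The first is whether each fixed number of products admits a polynomial-time approximation scheme, or even a constant-factor approximation. The second is whether similar lower bounds hold with time-invariant costs.
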